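# The Best-Tuned Sparse LinUCB Has Regret $s^{3/4}\sqrt T$ over Random Action Spaces with Independent Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Sparse-LinUCB algorithm of Wang, Chen, Fang, Wang and Li (2020) in their own model. The parameter is $s$-sparse, and each period offers $k$ i.i.d. arms with independent, centered, non-degenerate sub-Gaussian coordinates. They prove regret $\tilde O(s\sqrt T)$, observe $\sqrt{sT}$ in simulations, and leave a proof of the smaller rate open. We show that the smaller rate is false for every value of the confidence multiplier $\alpha$. When $k$ and $T$ are large enough polynomials in $s$, the worst-case regret is $\tilde\Theta((\alpha+s^{3/2}/\alpha)\sqrt T)$ for $\alpha$ between the usual confidence radius and $s$. Their bound is therefore tight for their tuning. The best multiplier is about $s^{3/4}$ and gives $\tilde\Theta(s^{3/4}\sqrt T)$. Restricting the bonus to logarithmically many directions recovers $\tilde O(\sqrt{sT})$ without the SupLinUCB device.

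## 1 Introduction

In a linear contextual bandit, period $t\in[T]$ offers $k\ge2$ arms with covariates $X_{t,1},\dots,X_{t,k}\in\mathbb R^d$. The learner plays an arm $i_t$ and observes
$$Y_t=\langle X_{t,i_t},\theta^*\rangle+\varepsilon_t .$$
Its regret is
$$R_T=\sum_{t=1}^T\Big(\max_i\langle X_{t,i},\theta^*\rangle-\langle X_{t,i_t},\theta^*\rangle\Big).$$

Wang et al. (2020) treat $s$-sparse parameters and i.i.d. covariates with independent coordinates. Their first algorithm, Sparse-LinUCB (SLUCB), runs LinUCB on coordinates chosen by best subset selection and has regret $\tilde O(s\sqrt T)$. Their second, Sparse-SupLinUCB (SSUCB), splits the data into groups and attains $\tilde O(\sqrt{sT})$.

Only SLUCB is implemented in their experiments. They attribute its weaker guarantee to the analysis, and they pose the $\tilde O(\sqrt{sT})$ bound for LinUCB-type algorithms as an open problem. Their assumptions make such a bound plausible, since no adversary picks the action sets and every direction has constant variance. We determine how far the guarantee for SLUCB can be improved under these assumptions.

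### 1.1 Literature Review

LinUCB has regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011), which is optimal when there are exponentially many arms (Dani et al., 2008). With polynomially many oblivious arms, the layered algorithms of Auer (2002) and Chu et al. (2011) attain $\tilde O(\sqrt{dT})$. For Gaussian contexts, greedy rules attain this rate as well (Han et al., 2020). Jin (2026) finds the minimax rate $d^{3/4}\sqrt T$ when an adaptive adversary supplies polynomially many arms. That obstruction applies to all algorithms and is absent here, as SSUCB shows.

Several negative results for optimism are known. Lattimore and Szepesvári (2017) show that it can miss the instance-optimal asymptotic rate. Song and Zhou (2022) show that over-exploration costs LinUCB $\Omega(d^2\log^2T)$ in a stochastic contextual model, and our Theorem 2 is a result of that kind. Ben Yahmed et al. (2026) obtain linear regret on a fixed polytope when the multiplier is small. Xu (2026) separates one calibration of LinUCB from the minimax rate on a fixed finite action set. None of these results concerns i.i.d. arms with independent coordinates.

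It is also known that adaptive sampling can shift a least squares coefficient by $\sqrt d$ standard errors; see Lin et al. (2023) and the references there. The work closest to our main construction is Hamidi and Bayati (2020). They design a sequence of action sets that creates such a bias, and use it to defeat uninflated Thompson sampling. They note that optimism with a valid radius escapes their examples. In our example the algorithm creates the bias itself from i.i.d. arms, and a valid radius does not protect it.

**Table 1.** Worst-case regret in the model of Wang et al. (2020), for large $k$ and $T$ and up to logarithmic factors.

| Source | Algorithm | Multiplier | Regret |
|---|---|---|---|
| Wang et al. | SLUCB | $\sqrt s$ | $O(s\sqrt T)$ |
| Wang et al. | SSUCB | | $O(\sqrt{sT})$ |
| This paper | SLUCB | $O(1)$ | $\Omega(s^{3/2}\sqrt T)$ |
| This paper | SLUCB | $\sqrt s$ | $\Theta(s\sqrt T)$ |
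| This paper | SLUCB | best possible | $\Theta(s^{3/4}\sqrt T)$ |
| This paper | SLUCB with low-rank bonus | $\sqrt s$ | $O(\sqrt{sT})$ |

### 1.2 Major Contributions

Our main contribution is a product distribution on which SLUCB permanently underrates an optimal arm. We complement it with a lower bound for large multipliers and an upper bound that matches both.

Let $L=\log_2(kdT)$. Let $\mathfrak R(\alpha)$ be the supremum of the median regret of SLUCB over all instances that satisfy Assumption 1 below with $(\sigma,\rho,r,\nu)=(2,1,2,1)$. Theorems 1–3 give the following summary.

**Corollary 1.** *There is an absolute constant $C_0$ such that, under Assumption 2,*
$$\mathfrak R(\alpha)=\tilde\Theta\Big(\big(\alpha+s^{3/2}/\alpha\big)\sqrt T\Big)\quad\text{for }C_0L\sqrt s\le\alpha\le s,\qquad \inf_{\alpha\ge0}\mathfrak R(\alpha)=\tilde\Theta\big(s^{3/4}\sqrt T\big).$$
*The same holds for ordinary LinUCB in dimension $d=s$.*

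**Notations.** The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$. We write $\|x\|_A^2=x^\top Ax$, and $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. The restriction of $x$ to a set $S$ is $[x]_S$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants. An event holds *with high probability* (w.h.p.) if suitable constants make its failure probability smaller than any prescribed power of $1/(kdT)$.

**Paper Organization.** Section 2 describes the algorithms and the instances. Section 3 states the theorems, and Section 4 concludes. Appendices A–C prove the theorems, Appendix D proves the lemmas, and Appendix E states the two cited inequalities that we use.

## 2 Methodologies

### 2.1 Sparse-LinUCB Algorithm

We use ridge penalty $1$ and confidence level $1/T$. The horizon is cut into epochs $E_\tau$ of length $\max\{2^\tau,n_0\}$, the last of which may be shorter. There are at most $L$ epochs. Epoch $\tau$ uses a working set $S=S_{\tau-1}$, with $S_0=\emptyset$.

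Number the periods of an epoch from $1$, and let $x_u=[X_{u,i_u}]_S$. Define
$$V_t=\mathbf I+\sum_{u\le t}x_ux_u^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{u\le t}x_uY_u,\qquad U_t(x)=\langle x,\hat\theta_t\rangle+\alpha\|x\|_{V_t^{-1}}.$$
The first $n_0$ arms of each epoch, and all arms of the first epoch, are chosen uniformly. In any other period $t+1$ the algorithm maximizes
$$\min\{\beta,\;U_t(x)+\alpha c_\tau\},\qquad c_\tau=\sigma\sqrt{\log(kdT^2)/|E_{\tau-1}|},$$
and breaks ties uniformly.

At the end of the epoch, best subset selection minimizes
$$\sum_{u\in E_\tau}\big(Y_u-\langle X_{u,i_u},\theta\rangle\big)^2+\|\theta\|^2$$
over all $\theta$ supported in a set $S_\tau\supseteq S_{\tau-1}$ of size at most $\tau s$. Enlarging the set never increases the minimum, so we take $|S_\tau|=\min\{d,\tau s\}$.

Wang et al. choose $\alpha$ and $\beta$ of order $\sqrt s$ and $n_0$ of order $s^3$, up to logarithms. Ordinary LinUCB is a single epoch with $S=[d]$, $n_0=0$, $c_\tau=0$ and $\beta=\infty$.

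### 2.2 A Low-Rank Bonus

Let $m=\lceil C_0L\rceil$. Whenever $t$ is a power of two, let the columns of $Q$ be orthonormal eigenvectors of $V_t$, omitting the $m$ with the smallest eigenvalues. Keep $Q$ until the next power of two. If $t=0$ or $|S|\le m$, then $Q$ is empty. Define
$$b_t(x)^2=x^\top Q(Q^\top V_tQ)^{-1}Q^\top x,\qquad a_t(x)^2=\|x\|^2_{V_t^{-1}}-b_t(x)^2 .$$
By block inversion, $a_t^2$ is a positive semidefinite form of rank at most $m$.

The bonus of SLUCB is $\alpha\sqrt{a_t^2+b_t^2}$. The *low-rank variant* uses $\alpha a_t$ instead and is otherwise unchanged.

### 2.3 Hard Instances

**Instance I, for $\alpha\le s^{3/4}$.** Put
$$q=L^{-2},\qquad \eta=\frac{L^4(1+\alpha)}{s},\qquad \Delta=\frac{q^2}{\eta}\sqrt{\frac sT},\qquad F(y)=q+(1-q)y .$$
Let $X=(Z,W,G)$ have independent coordinates, with $G$ uniform on $\{\pm1\}^{d-2}$. The law of $W$ is
$$\mathbb P(W=2)=\frac1k,\qquad \mathbb P(W=1)=\frac12-\frac3{2k},\qquad \mathbb P(W=-1)=\frac12+\frac1{2k}.$$
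The variable $Z$ takes values in $\{\pm1\}\cup[2,2+3\eta]$, with
$$\mathbb P(Z=2)=k^{-1/2},\qquad \mathbb P(Z>2+3\eta y)=\frac{1-F(y)^{1/k}}{\mathbb P(W=1)}\quad(0\le y\le1).$$
The remaining mass is divided between $\pm1$ so that $\mathbb EZ=0$. The noise is $N(0,1)$, and
$$\theta^*=(1-\Delta/3,\;1+2\Delta/3,\;0,\dots,0).$$

We distinguish the following arms.

- A *standard* arm has $Z\ge2$ and $W=1$. Its *height* is $\xi=(Z-2)/(3\eta)\in[0,1]$, and its mean reward is $3+(3-\Delta)\eta\xi$.
- A *base* arm is a standard arm of height $0$. About $\sqrt k/2$ of them appear in each period.
- A *novel* arm has $(Z,W)=(1,2)$ and mean reward $3+\Delta$. One appears with constant probability.

Arms with $Z\ge2$ and $W=2$ are very rare. All remaining arms have mean reward at most $5/2$.

Here is the idea, with logarithms ignored. In most periods one standard arm is clearly the highest, and it is played whatever its $G$. In a fraction $q$ of the periods all standard arms are base arms. The algorithm then picks one whose $G$ is aligned with its own estimation error, which has norm $\sqrt{s/t}$.

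Among the played arms, low height is thus correlated with overrated $G$. Least squares compensates by overestimating the slope in $Z$. The played values of $Z$ span only $3\eta$, so extrapolating this slope underrates the novel arm by $\eta^{-1}\sqrt{s/t}$.

The novel arm has standard error $a\approx1/(\eta\sqrt t)$, so a bonus of $\sqrt s\,a$ would cover this error. However, every arm also carries the width $b\approx\sqrt{s/t}$ from $G$. The advantage that the bonus gives the novel arm is only $\alpha(\sqrt{a^2+b^2}-b)\le\alpha a^2/b$. This is less than the bias once $\eta\gg\alpha/s$.

**Instance II, for $\alpha\ge s^{3/4}$.** Let $X=(Z,G)$, where $G\sim N(0,\mathbf I_{d-1})$ is independent of $Z$. The variable $Z$ equals each of $\pm2$ with probability $1/k$, and each of $\pm1$ with probability $1/2-1/k$. The noise is $N(0,1)$, and $\theta^*=\Delta e_1$ with $\Delta=\min\{1,L^{-2}\alpha/\sqrt T\}$. Here random variation in the bonus outweighs the signal.

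## 3 Theoretical Results

### 3.1 Assumptions

The first assumption is the model of Wang et al. (2020).

**Assumption 1.** The covariates are i.i.d. over arms and periods. Their coordinates are independent, centered and $\sigma$-sub-Gaussian, with variance at least $\rho$. The parameter satisfies $\|\theta^*\|_0\le s$ and $\|\theta^*\|\le r$. The noises are centered, $\nu$-sub-Gaussian, and independent of each other and of the covariates.

The second assumption is needed only for the lower bounds.

**Assumption 2.** We have $d\ge s\ge L^{C_0}$, $\;k\ge s^{C_0}$, $\;T\ge s^{17}$, $\;n_0\le\sqrt T$ and $\beta\ge C_0\sqrt L$.

Assumption 2 allows $k\ll T\ll d$ with all three polynomial in $s$. It also covers the values of $n_0$ and $\beta$ chosen by Wang et al. Under it, both instances are well defined and satisfy Assumption 1 with $(\sigma,\rho,r,\nu)=(2,1,2,1)$.

### 3.2 Regret Lower Bounds for Sparse-LinUCB

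In the next two theorems, $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Let Assumption 2 hold and $0\le\alpha\le s^{3/4}$. On Instance I, with probability at least $1-1/T$, SLUCB has*
$$R_T\ge L^{-12}\,\frac{s^{3/2}\sqrt T}{1+\alpha}.$$

**Theorem 2.** *Let Assumption 2 hold and $\alpha\ge s^{3/4}$. On Instance II, with probability at least $1-1/T$, SLUCB has*
$$R_T\ge L^{-5}\min\{\alpha\sqrt T,\;T\}.$$

For $\alpha=\tilde\Theta(\sqrt s)$, Theorem 1 gives $\tilde\Omega(s\sqrt T)$. Hence the rate in Theorem 1 of Wang et al. cannot be improved.

The proofs use only that the working set is fixed before the epoch and satisfies $s\le|S|\le sL$. They therefore cover ordinary LinUCB with $d=s$, and any other selector, such as the Lasso or iterative hard thresholding, that returns a set of this size.

### 3.3 Regret Upper Bounds

In the next theorem, $C_0$ and the hidden constants depend only on $\sigma,\rho,r,\nu$.

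**Theorem 3.** *Let Assumption 1 hold, with $\alpha\ge C_0L\sqrt s$, $\beta\ge C_0\sqrt L$ and any $n_0\ge0$. Each of the following holds with probability at least $1-1/T$.*

*(a) SLUCB has*
$$R_T\lesssim L^3\big(\alpha+s^{3/2}/\alpha\big)\sqrt T+L^4(n_0+\alpha^2s).$$

*(b) The low-rank variant has*
$$R_T\lesssim L\alpha\sqrt T+L^4(n_0+\alpha^2s).$$

Under Assumption 2 and for $\alpha\le s$, the additive term is $\tilde O(\sqrt T)$. Corollary 1 follows. With $\alpha=C_0L\sqrt s$ and $n_0=0$, part (b) gives $\tilde O(\sqrt{sT}+s^2)$. A single ridge fit to all data of the epoch is thus enough for the rate $\sqrt{sT}$, once the shape of the bonus is changed.

## 4 Conclusion

The gap between SLUCB and SSUCB is real, even for i.i.d. arms with independent coordinates. Tuning the multiplier reduces it from $\sqrt s$ to $s^{1/4}$ and no further. A low-rank bonus closes it.

Our lower bounds are worst-case statements for large $k$ and $T$. They do not conflict with the Gaussian simulations of Wang et al., and we have not optimized the exponents in Assumption 2. We treat multipliers that are constant in time, as theirs is. For $\alpha<C_0L\sqrt s$ we prove only a lower bound. We do not know the smallest $k$ for which the separation holds.

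# Appendix

## A Proof of Theorem 1

In the proofs of Theorems 1 and 2, hidden constants are absolute and do not depend on $C_0$. Assumption 2 forces $L\ge C_0$. We write $o(1)$ for a quantity that tends to zero uniformly as $C_0\to\infty$.

Both proofs examine the last epoch $\tau$ of full length $n$. Since $T\le4\cdot2^\tau+(L+1)n_0$, we have $n\ge T/5$ and $c_\tau\lesssim\sqrt{L/T}$. We condition on the earlier epochs, so $S$ is fixed and $s\le|S|\le sL$.

The bound to be proved is $R_0=q^2\Delta T$. Put
$$t_0=\lceil\eta^{-4}\sqrt{sT}\rceil,\qquad t_1=\lceil t_0/q^2\rceil.$$
Assumption 2 gives
$$s^{-1}\le\eta\le q^4,\quad \Delta\le\eta q^3,\quad \eta^2t_0\ge\sqrt T\ge s^8,\quad R_0\le\eta^3q^3t_0,\quad t_1\le\eta^4T. \tag{1}$$

The proof has four steps. We fix a good event and suppose that the regret is below $R_0$. We then expand the index, bound the bias, and reach a contradiction.

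**Step 1. The good event.** Call a period *regular* if it has at least $\sqrt k/4$ base arms and no arm with $Z\ge2$ and $W=2$. A period is irregular with probability at most $e^{-c\sqrt k}+\mathbb P(Z\ge2)\le\eta^2$.

A regular period is *crowded* if all its standard arms are base arms. It is *clear* if one standard arm, the *leader*, is higher than every other by at least $q^3$.

Suppose first that $S$ omits coordinate $1$ or $2$. That coordinate of the played arm is independent of the choice, so it equals $-1$ with probability at least $1/2$. Each period then costs at least $1/2$ with conditional probability at least $1/3$. Hence $R_T\gtrsim T$ w.h.p., which exceeds $R_0$.

From now on $\{1,2\}\subseteq S$. Put $p=|S|-2$ and $\gamma_t=\sqrt{p/t}$. Write an arm as $(\phi,g)$, where $g\in\{\pm1\}^p$ holds its other coordinates in $S$ and
$$\begin{pmatrix}Z\\W\end{pmatrix}=K\phi,\qquad K=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
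A standard arm has $\phi=(1+2\eta\xi,-\eta\xi)$, a novel arm has $\phi=(0,1)$, and every arm has $\|\phi\|\lesssim1$.

With sums over the arms played in periods $u\le t$, define
$$\Phi=K^{-2}+\sum\phi_u\phi_u^\top,\qquad B=\sum\phi_ug_u^\top,\qquad \Omega=\mathbf I+\sum g_ug_u^\top-B^\top\Phi^{-1}B,$$
$$\zeta=\sum\varepsilon_u\phi_u-K^{-1}[\theta^*]_{\{1,2\}},\qquad M_t=\sum\varepsilon_ug_u .$$
The prediction error of $\hat\theta_t$ at an arm is $\langle\phi,\psi\rangle+\langle g,v\rangle$, where the normal equations give
$$\psi=\Phi^{-1}(\zeta-Bv),\qquad v=\Omega^{-1}(M_t-B^\top\Phi^{-1}\zeta). \tag{2}$$

Let $H_t$ be the sum of $g_u$ over the crowded periods $u\le t$ in which a base arm is played. Let $\Lambda=C_2\sqrt{\log s}$, where the absolute constant $C_2\ge2$ is fixed in Step 4, before $C_0$. Call period $t+1$ *lucky* if it has a novel arm with $\langle g,M_t\rangle>\Lambda\|M_t\|$.

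**Lemma 1.** *W.h.p. the following hold, with hidden constants independent of $C_2$.*

*(E1) Among any $\ell\ge t_0/2$ consecutive periods:*

- *at most $2\eta^2\ell$ are irregular, at most $2q\ell$ are crowded, and at most $3q^2\ell$ are regular but neither crowded nor clear;*
- *at least $q\ell/6$ are crowded with a novel arm, and at least $q\ell/6$ are crowded without one;*
- *at least $\ell/5$ are clear with leader height at most $1/4$, and at least $\ell/5$ are clear with leader height at least $3/4$.*

*(E2) For every $t$, with sums over the leaders of the clear periods up to $t$,*
$$\Big\|\sum g\Big\|+\Big\|\sum\xi g\Big\|+\Big\|\sum(gg^\top-\mathbf I)\Big\|_F\lesssim p\sqrt{tL}.$$

*(E3) For every $j\ge s^8$, every set $I$ of at most $j$ offered arms, and all weights $w\in\mathbb R^I$,*
$$\Big\|\sum_{i\in I}(g_ig_i^\top-\mathbf I)\Big\|_F\lesssim jL,\qquad \Big\|\sum_{i\in I}w_ig_i\Big\|\lesssim\|w\|\sqrt{jL}.$$
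*If $I$ consists of novel arms offered up to period $t\ge t_0$, then $\|\sum_Ig_i\|\lesssim(|I|+\eta^2t)\sqrt{\log s}$.*

*(E4) For every $t$ and every arm $(\phi,g)$ of period $t+1$, we have $|\langle g,w\rangle|\lesssim\sqrt L\|w\|$ for each*
$$w\in\{M_t,\;H_t,\;v-M_t/t,\;\Omega^{-1}B^\top\Phi^{-1}\phi\}.$$
*Also $|g^\top Ag-\operatorname{tr}A|\lesssim L\|A\|_F$ for $A=\Omega^{-1}-\mathbf I/t$.*

*(E5) For every $t$, we have $\|\zeta\|_{\Phi^{-1}}\lesssim\sqrt L$, $\;\|M_t\|_\infty\lesssim\sqrt{tL}$, and*
$$\Big|\sum_{u\le t}\varepsilon_u\langle H_u,g_u\rangle\Big|\lesssim\sqrt{tL}\,\Big(1+\max_{u\le t}|\langle H_u,g_u\rangle|\Big).$$
*For $t\ge t_0$, we have $\|M_t\|=(1+o(1))\sqrt{pt}$.*

*(E6) For $t\ge t_0$, at most $2\eta^2t$ of the first $t$ periods are lucky. If period $t+1$ is regular, it has a base arm with $\langle g,M_t\rangle\ge2\Lambda\|M_t\|$.*

The rest of the argument is deterministic. **We assume (E1)–(E6), and we suppose that the regret of the epoch is less than $R_0$.**

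**Step 2. Expand the index.** At time $t$ define
$$\mu=-\Phi_{12}/\Phi_{11},\qquad D=\Phi_{22}-\Phi_{12}^2/\Phi_{11}.$$
Let $N_t$ be the number of novel arms played up to time $t$.

**Lemma 2.** *Let $t\ge t_0$. Then*
$$\mu\asymp\eta,\qquad D\asymp N_t+\eta^2t,\qquad \|v-M_t/t\|\lesssim\gamma_t/L.$$
*The arm played in period $t+1$ maximizes $U_t$. There is a number $\Upsilon_t$ such that each base arm of that period has*
$$U_t=\Upsilon_t+\langle g,M_t\rangle/t+o(\gamma_t),$$
*and each novel arm has*
$$U_t=\Upsilon_t+\langle g,M_t\rangle/t+\Delta+(1-\mu)\psi_2+o(\gamma_t)+O(q^2\eta t\gamma_t/D).$$

The last term is the whole advantage that the bonus gives to a novel arm.

**Step 3. Bound the bias.** The next lemma shows that the bias exceeds this advantage by a factor of order $1/q$.

**Lemma 3.** *There are absolute constants $c_1,C_1>0$, independent of $C_2$, such that for $t\ge t_1$,*
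$$\psi_2\le-c_1q\eta t\gamma_t/D+C_1\gamma_t\sqrt{\log s}.$$

**Step 4. Combine the estimates.** Take $C_2=2C_1+2$. Let $t\ge t_1$, and let period $t+1$ be regular and not lucky. Compare any novel arm $x$ with the base arm $x'$ provided by (E6). By Lemmas 2 and 3,
$$\begin{aligned}U_t(x)-U_t(x')&\le-(1-o(1))\Lambda\gamma_t+C_1\gamma_t\sqrt{\log s}+\Delta-(c_1-o(1))\frac{q\eta t\gamma_t}{D}\\&\le\Delta-\frac{c_1q\eta\sqrt{pt}}{2D}.\end{aligned}\tag{3}$$

We claim that after period $t_1$, a novel arm is played only in irregular or lucky periods. Suppose this holds through period $t$. Then $N_t\le t_1+4\eta^2t$, so $D\lesssim t_1+\eta^2t$. Since $t_1\le\eta^4T$,
$$\frac{q\eta\sqrt{pt}}{D}\gtrsim q\min\Big\{\eta\sqrt{\frac s{t_1}},\;\frac1\eta\sqrt{\frac st}\Big\}\ge\frac q\eta\sqrt{\frac sT}=\frac\Delta q .$$
The right side of (3) is therefore negative, and the claim follows by induction.

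At least $qn/6$ periods are crowded and have a novel arm. Each of them costs at least $\Delta$ unless a novel arm is played. The regret of the epoch is thus at least
$$\Delta\big(qn/6-t_1-4\eta^2n\big)\ge\Delta qT/40>R_0 .$$
This contradiction proves Theorem 1. ∎

## B Proof of Theorem 2

Call a period a *duel* if exactly one arm $x^+$ has $Z=2$ and exactly one arm $x^-$ has $Z=-2$. This has probability $(1-1/k)(1-2/k)^{k-2}\ge1/8$. A *miss* is a duel in which $x^+$ is not played, and it costs at least $\Delta$.

It suffices to show that w.h.p. there are at least $n/L^2$ misses. If $1\notin S$, the choice is independent of the values of $Z$. Each period is then a miss with conditional probability at least $1/16$, and we are done. So assume $1\in S$.

**Step 1. Few misses imply a well-conditioned design.** For a large absolute constant $C$, let $\mathcal G_t$ be the event
$$\frac n{40}\mathbf I\preceq V_t\preceq CnL\,\mathbf I,\qquad \|\hat\theta_t\|\le\frac{C\alpha}{L^2\sqrt n}.$$
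We show that, w.h.p., having fewer than $n/L^2$ misses implies $\mathcal G_t$ for all $t\ge n/2$.

W.h.p. there are at least $n/20$ duels by time $n/2$. Their vectors $x^+$ are i.i.d. with second moment matrix $\operatorname{diag}(4,\mathbf I)$. Entrywise Bernstein bounds give $\sum x^+x^{+\top}\succeq(n/30)\mathbf I$.

By Lemma 6 in Appendix D, any $n/L^2$ of these terms have a sum of norm $O(n/L)$. Removing the misses gives the lower bound on $V_t$. Lemma 6 with $j=n$ gives the upper bound. Finally, Lemma 7 in Appendix E gives
$$\|\hat\theta_t\|\le\Delta+O(L\sqrt{s/n})\lesssim L^{-2}\alpha/\sqrt n.$$

**Step 2. A well-conditioned design produces misses.** Condition on a history in $\mathcal G_t$ with $t\ge n/2$, and on period $t+1$ being a duel. Let $f(x)=\|x\|_{V_t^{-1}}$. Since $f$ is even, $f(x^+)$ and $f(x^-)$ are i.i.d.

Write $x^+=2e_1+\kappa w$, where $w$ is a unit vector and $\kappa$ is an independent chi variable. The density of $\kappa$ is at most $1$, and $\mathbb P(\kappa<L)=o(1)$. We have $f(w)\gtrsim(nL)^{-1/2}$ and $f(e_1)\lesssim n^{-1/2}$. So for $\kappa\ge L$,
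$$\frac{d}{d\kappa}f(2e_1+\kappa w)\ge f(w)\,\frac{\kappa f(w)-2f(e_1)}{\kappa f(w)+2f(e_1)}\gtrsim(nL)^{-1/2}.$$
With $h=1/(L\sqrt n)$, it follows that $\mathbb P(|f(x^+)-f(x^-)|\le h)=o(1)$. Also, with probability $1-o(1)$,
$$|\langle x^+-x^-,\hat\theta_t\rangle|\lesssim\sqrt L\,\|\hat\theta_t\|=o(\alpha h).$$

By symmetry, $U_t(x^-)>U_t(x^+)$ with probability at least $1/3$. In that case $x^+$ is played with probability at most $1/2$, even if the cap $\beta$ creates a tie. So on $\mathcal G_t$, period $t+1$ is a miss with conditional probability at least $1/48$.

**Step 3. Combine the estimates.** By Azuma's inequality, w.h.p. the number of misses is at least
$$\tfrac1{48}\,\#\{n/2\le t<n:\ \mathcal G_t\text{ holds}\}-O(\sqrt{nL}).$$
If there were fewer than $n/L^2$ misses, Step 1 would make this at least $n/100$, a contradiction. ∎

## C Proof of Theorem 3

Constants now depend on $\sigma,\rho,r,\nu$. Within an epoch, both algorithms choose arms using only the coordinates in $S$. The other coordinates of the played arm are therefore independent of the past and of the choice.

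**Step 1. Control the omitted coordinates.** The next bound is essentially Lemma 1 of Wang et al. (2020). We prove it in Appendix D because we allow $n_0=0$.

**Lemma 4.** *W.h.p., every epoch with $|E_\tau|\ge CsL^2$ has $\|[\theta^*]_{S_\tau^c}\|\lesssim L\sqrt{s/|E_\tau|}$.*

Fix an epoch of length $n$. Put $p=|S|\le sL$ and $\vartheta=[\theta^*]_S$. The omitted coordinates act as additional centered sub-Gaussian noise. Lemma 7 therefore gives, w.h.p. for all $t$,
$$\|\hat\theta_t-\vartheta\|_{V_t}\le\alpha_0:=CL\sqrt s .$$
We take $C_0$ large enough that $\alpha\ge\alpha_0$. W.h.p., every offered arm also satisfies
$$|\langle x,\vartheta\rangle|\lesssim\sqrt L,\qquad |\langle[X]_{S^c},[\theta^*]_{S^c}\rangle|\lesssim\sqrt L\,\|[\theta^*]_{S^c}\|.$$
In particular, each period costs $O(\sqrt L)$.

**Step 2. Few directions are poorly explored.**

**Lemma 5.** *W.h.p., for all $t\ge t_*:=CsL^3$, fewer than $m$ eigenvalues of $V_t$ are below $\rho t/32$.*

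For $t\ge2t_*$ it follows that $Q^\top V_tQ\succeq(\rho t/64)\mathbf I$. Put $z=V_t(\hat\theta_t-\vartheta)$, so that $a_t(z)^2+b_t(z)^2\le\alpha_0^2$. Let $A$ be the matrix of the form $a_t^2$. Then
$$\hat\theta_t-\vartheta=Az+w,\qquad w=Q(Q^\top V_tQ)^{-1}Q^\top z,\qquad \|w\|\lesssim\alpha_0/\sqrt t .$$
Apply Cauchy–Schwarz to $x^\top Az$, the sub-Gaussian tail bound to $\langle x,w\rangle$, and Lemma 8 to $b_t(x)$. W.h.p., all arms $x$ of period $t+1$ satisfy
$$|\langle x,\hat\theta_t-\vartheta\rangle|\le\alpha_0a_t(x)+O\big(\alpha_0\sqrt{L/t}\big),\qquad b_t(x)=\bar b_t+O\big(\sqrt{L/t}\big). \tag{4}$$
Here $\bar b_t\lesssim\sqrt{p/t}$ does not depend on $x$.

**Step 3. Discard some periods and bound the potential.** We discard:

- the first epoch, and each epoch with $|E_{\tau-1}|<\alpha^2$;
- the first $n_0+2t_*$ periods of each epoch;
- each period with $\|x_{t+1}\|_{V_t^{-1}}>1/\alpha$.

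Since $\sum_t\log(1+\|x_{t+1}\|^2_{V_t^{-1}})=\log\det V_n\lesssim sL^2$, the last group has $O(\alpha^2sL^2)$ periods per epoch. All discarded periods together cost $O(L^4(n_0+\alpha^2s))$. For ordinary LinUCB, only the last two groups are discarded and Lemma 4 is not needed.

In a retained period, the played arm has $U_t+\alpha c_\tau\lesssim\sqrt L$, with a constant independent of $C_0$. The same holds for the smaller low-rank index. This is below $\beta$, so the played arm maximizes the uncapped index.

Consider a block $2^j\le t<2^{j+1}$, on which $Q$ is fixed. Put $\Psi_t=\det V_t/\det(Q^\top V_tQ)$. This is the determinant of a Schur complement of size at most $m$, whose eigenvalues lie in $[1,\|V_t\|]$. Hence $0\le\log\Psi_t\lesssim L^2$. The determinant lemma gives
$$\frac{\Psi_{t+1}}{\Psi_t}=1+\frac{a_t(x_{t+1})^2}{1+b_t(x_{t+1})^2}.$$
In retained periods $a_t^2+b_t^2\le1$, so their values of $a_t(x_{t+1})^2$ sum to $O(L^2)$ over the block. Cauchy–Schwarz and a sum over the blocks give
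$$\sum_{\text{retained}}a_t(x_{t+1})\lesssim L\sqrt n . \tag{5}$$

**Step 4. Combine the estimates.** In a retained period, let $x^*$ be an optimal arm. Write $a^*=a_t(x^*)$ and $a=a_t(x_{t+1})$. For SLUCB, the choice of $x_{t+1}$ and (4) give
$$\langle x^*-x_{t+1},\vartheta\rangle\le\alpha\sqrt{a^2+\bar b_t^2}-\alpha\sqrt{a^{*2}+\bar b_t^2}+\alpha_0(a+a^*)+O\big(\alpha\sqrt{L/t}\big).$$
The first term is at most $\alpha a+\alpha\bar b_t$. By Cauchy–Schwarz,
$$\alpha\sqrt{a^{*2}+\bar b_t^2}\ge\alpha_0a^*+\sqrt{\alpha^2-\alpha_0^2}\;\bar b_t\ge\alpha_0a^*+\Big(\alpha-\frac{\alpha_0^2}\alpha\Big)\bar b_t .$$
Therefore
$$\langle x^*-x_{t+1},\vartheta\rangle\le2\alpha a+\frac{\alpha_0^2}{\alpha}\bar b_t+O\big(\alpha\sqrt{L/t}\big). \tag{6}$$
For the low-rank variant, the difference of square roots is replaced by $\alpha(a-a^*)$. Then (6) holds without its middle term.

By (5), the first and last terms of (6) sum to $O(L\alpha\sqrt n)$ over the epoch. The middle term sums to $O(L^{5/2}s^{3/2}\sqrt n/\alpha)$. By Lemma 4 and $n\le2|E_{\tau-1}|$, the omitted coordinates add $O(L^{3/2}\sqrt{sn})$.

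The epochs with retained periods have $n\le2^\tau$, so their values of $\sqrt n$ sum to $O(\sqrt T)$. This proves (a) and (b). ∎

## D Proof of Auxiliary Lemmas

### D.1 Sums over subsets

**Lemma 6.** *Let $g_1,\dots,g_N\in\mathbb R^p$ be independent Rademacher or standard Gaussian vectors, and let $p^2+L\le j\le N$. W.h.p., every $I$ with $|I|\le j$ and every $w\in\mathbb R^I$ satisfy*
$$\Big\|\sum_I(g_ig_i^\top-\mathbf I)\Big\|_F\lesssim j\log\frac{eN}j,\qquad \Big\|\sum_Iw_ig_i\Big\|^2\lesssim\|w\|^2\,j\log\frac{eN}j .$$

*Proof.* Fix $I$ and a matrix $A$ with $\|A\|_F=1$. Apply Lemma 8 to the block diagonal matrix with $|I|$ copies of $A$. For $y\ge j$, the sum $\sum_I(g_i^\top Ag_i-\operatorname{tr}A)$ exceeds $y$ with probability at most $2e^{-cy}$.

Take a union bound over a $1/2$-net of at most $5^{p^2}$ matrices and over at most $(eN/j)^j$ sets. This proves the first bound. It implies $\|\sum_Ig_ig_i^\top\|\lesssim j\log(eN/j)$, which is the second. ∎

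### D.2 Proof of Lemma 1

*(E1).* Assign height $0$ to nonstandard arms. The $k$ heights are then i.i.d. with distribution function $F^{1/k}$, so their maximum has distribution function $F$. It equals $0$ with probability $q$, and it lies in $(0,q^3)$ with probability at most $q^3$.

Given that the maximum is $y\ge q^3$, another height exceeds $y-q^3$ with probability at most $1-F(y-q^3)/F(y)\le q^2$. So a period is regular but neither crowded nor clear with probability at most $2q^2$. Each of the two kinds of clear period has probability $1/4-o(1)$.

Given that all heights are $0$, the arms are i.i.d., and each is novel with probability in $[1/(3k),1/k]$. So each of the two kinds of crowded period has probability at least $q/4-\eta^2\ge q/5$. Chernoff bounds and (1) now give (E1).

*(E2).* Condition on all values of $(Z,W)$. The leaders are then fixed, and their vectors $g$ are independent and uniform. Apply Hoeffding's inequality to each entry.

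*(E3).* The first part is Lemma 6 for all $kn$ arms. For the second part, condition on all values of $(Z,W)$. A period has at most $1/2$ novel arm in expectation, so w.h.p. at most $t$ appear by time $t\ge t_0$. Pad this collection to size $t$ with independent vectors. Apply Lemma 6 for all $j\ge\eta^2t$, for which $\log(et/j)\lesssim\log s$.

*(E4).* Each new $g$ is independent of the past and of its own $\phi$. Apply Hoeffding's inequality and Lemma 8, with a union bound over arms and periods.

*(E5).* The first three bounds are Lemma 7, in dimension two for $\zeta$ and in dimension one for the others. Note that $\langle H_u,g_u\rangle$ is determined before $\varepsilon_u$ is drawn. For the last claim, write
$$\|M_t\|^2=p\sum_{u\le t}\varepsilon_u^2+2\sum_{u\le t}\varepsilon_u\langle g_u,M_{u-1}\rangle .$$
The first term is $(1+o(1))pt$ w.h.p. By (E4), $|\langle g_u,M_{u-1}\rangle|\lesssim L\sqrt{pu}$. Lemma 7 then bounds the second term by $O(L^{3/2}t\sqrt p)=o(pt)$.

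*(E6).* Given the past, a period is lucky with probability at most $e^{-\Lambda^2/2}\le s^{-2}\le\eta^2$. A Chernoff bound gives the first claim.

For the second claim we use the standard block argument for Rademacher sums (cf. Montgomery-Smith, 1990). Put $b=\lceil32\Lambda^2\rceil$. Condition on a past with $\|M_t\|_\infty^2\le\|M_t\|^2/(2b)$, which (E5) implies. The coordinates can be split greedily into $b$ blocks, each of squared norm at least $\|M_t\|^2/(2b)$.

By the Paley–Zygmund inequality and symmetry, the contribution of a block to $\langle g,M_t\rangle$ is at least half the norm of the block with probability at least $3/32$. If this happens for every block, then
$$\langle g,M_t\rangle\ge\sqrt{b/8}\,\|M_t\|\ge2\Lambda\|M_t\|.$$
So each base arm succeeds independently with probability at least $(3/32)^b\ge s^{-C}$, where $C$ depends only on $C_2$. For large $C_0$, a regular period has at least $s^{C+1}$ base arms. All of them fail with probability at most $e^{-s}$. ∎

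### D.3 Proof of Lemma 2

**The played arms.** Partition $[t]$ into five sets:

- $\mathcal T_{\rm lead}$: clear periods in which the leader is played;
- $\mathcal T_{\rm base}$: crowded periods in which a base arm is played;
- $\mathcal T_{\rm std}$: all other periods in which a standard arm is played;
- $\mathcal T_{\rm nov}$: periods in which a novel arm is played;
- $\mathcal T_{\rm rest}$: the remaining periods.

A clear period outside $\mathcal T_{\rm lead}$ costs at least $2\eta q^3-\Delta\ge\eta q^3$. The regret is below $R_0$, so by (1) there are at most $\eta^2t$ such periods. A regular period in $\mathcal T_{\rm rest}$ costs at least $1/2$. Together with (E1), these facts give
$$t-|\mathcal T_{\rm lead}|\le3qt,\qquad |\mathcal T_{\rm base}|\le2qt,\qquad |\mathcal T_{\rm std}|\le4q^2t,\qquad |\mathcal T_{\rm rest}|\le3\eta^2t. \tag{7}$$
Use (E2), and remove the unplayed leaders with (E3). This gives
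$$\Big\|\sum_{\mathcal T_{\rm lead}}g_u\Big\|+\Big\|\sum_{\mathcal T_{\rm lead}}\xi_ug_u\Big\|+\Big\|\sum_{\mathcal T_{\rm lead}}(g_ug_u^\top-\mathbf I)\Big\|_F\lesssim p\sqrt{tL}+\eta^2tL\lesssim q^2t. \tag{8}$$

**The matrix $\Phi$.** By (7), $\Phi_{11}=(1+o(1))t$. Also $-\Phi_{12}=\eta\sum\xi_u+O(\eta^2t)$, where the sum runs over the played standard arms. At least $t/6$ played leaders have height at least $3/4$, so $\mu\asymp\eta$.

Put $\omega_u=\mu\phi_{u,1}+\phi_{u,2}$. This equals $\mu$ for a base arm and $1$ for a novel arm. It equals $\mu-(1-2\mu)\eta\xi_u=O(\eta)$ for a standard arm, and it is $O(1)$ for every arm. With $e=(\mu,1)^\top$,
$$\Phi^{-1}=\frac{e_1e_1^\top}{\Phi_{11}}+\frac{ee^\top}D,\qquad D=e^\top\Phi e\ge\sum_{u\le t}\omega_u^2 . \tag{9}$$
We can form $\lfloor t/6\rfloor$ disjoint pairs of played leaders whose heights differ by at least $1/2$. Within each pair, the values of $\omega$ differ by at least $\eta/3$. Hence $D\gtrsim N_t+\eta^2t$. Conversely, $D\le\Phi_{22}\lesssim N_t+\eta^2t$ by (7).

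**The matrix $\Omega$ and the vector $v$.** Put $f_1=\sum\phi_{u,1}g_u$ and $f_2=\sum\omega_ug_u$. Apply (8) on $\mathcal T_{\rm lead}$, and (E3) and (9) on its complement. This gives
$$\|f_1\|\lesssim qt\sqrt L,\qquad \|f_2\|\lesssim\eta q^2t+\sqrt{DqtL}\lesssim\sqrt{DqtL}.$$
By (9), $B^\top\Phi^{-1}B=f_1f_1^\top/\Phi_{11}+f_2f_2^\top/D$. Its Frobenius norm is therefore $O(qLt)=O(t/L)$. The same splitting gives $\|\sum_{u\le t}(g_ug_u^\top-\mathbf I)\|_F\lesssim t/L$. Hence $\|\Omega-t\mathbf I\|_F\lesssim t/L$, and
$$\|\Omega^{-1}-\mathbf I/t\|_F\lesssim\frac1{tL},\qquad \|B^\top\Phi^{-1}y\|\lesssim\sqrt{t/L}\;\|y\|_{\Phi^{-1}}\quad(y\in\mathbb R^2). \tag{10}$$
Now (2) and (E5) give $\|v-M_t/t\|\lesssim\gamma_t/L+t^{-1/2}\lesssim\gamma_t/L$. In particular, $\|v\|\lesssim\gamma_t$.

**The fitted rewards.** By (E4), every new arm has $\langle g,v\rangle=\langle g,M_t\rangle/t+o(\gamma_t)$. The first row of $\Phi\psi=\zeta-Bv$ reads
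$$\psi_1=\mu\psi_2+\frac{\zeta_1-\langle f_1,v\rangle}{\Phi_{11}}=\mu\psi_2+O\big(\sqrt{L/t}+q\sqrt L\,\gamma_t\big).$$
Thus $\psi_2-\psi_1=(1-\mu)\psi_2+o(\gamma_t)$.

**The bonus.** Put $h=B^\top\Phi^{-1}\phi$. Block inversion gives
$$\|x\|^2_{V_t^{-1}}=\|\phi\|^2_{\Phi^{-1}}+\|g-h\|^2_{\Omega^{-1}}.$$
Since $\|g\|^2=p$ exactly, (E4) and (10) give
$$g^\top\Omega^{-1}g=\operatorname{tr}\Omega^{-1}+O(1/t),\qquad |g^\top\Omega^{-1}h|\lesssim\frac{\|\phi\|_{\Phi^{-1}}}{\sqrt t},\qquad \|h\|_{\Omega^{-1}}\lesssim\|\phi\|_{\Phi^{-1}}.$$
So $\|x\|^2_{V_t^{-1}}=\operatorname{tr}\Omega^{-1}+O(1/t+\|\phi\|^2_{\Phi^{-1}})$, where $\operatorname{tr}\Omega^{-1}\asymp\gamma_t^2$. Use $1/\gamma_t=t\gamma_t/p$ and $\alpha/p\lesssim q^2\eta$ to obtain
$$\alpha\|x\|_{V_t^{-1}}=\alpha\sqrt{\operatorname{tr}\Omega^{-1}}+O\Big(q^2\eta\gamma_t\big(1+t\|\phi\|^2_{\Phi^{-1}}\big)\Big).$$
By (9), $\|\phi\|^2_{\Phi^{-1}}$ is $O(1/t)$ for a base arm and equals $1/D$ for a novel arm. Both expansions follow, with $\Upsilon_t=3+\psi_1+\alpha\sqrt{\operatorname{tr}\Omega^{-1}}$.

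**The cap.** Every arm has $\|x\|^2_{V_t^{-1}}\lesssim p/(\eta^2t)\le p/\sqrt T$. Moreover,
$$\|\hat\theta_t-[\theta^*]_S\|^2_{V_t}=\|\zeta\|^2_{\Phi^{-1}}+\|v\|_\Omega^2\lesssim p.$$
So $U_t(x)+\alpha c_\tau$ is within $o(1)$ of the mean reward, and is at most $5<\beta$. As $t\ge n_0$, the played arm maximizes $U_t$. ∎

### D.4 Proof of Lemma 3

We first show that $H_t$ is aligned with $v$. Summation by parts gives
$$\langle H_t,M_t\rangle=\sum_{u\in\mathcal T_{\rm base}}\langle g_u,M_{u-1}\rangle+\sum_{u\le t}\varepsilon_u\langle H_u,g_u\rangle. \tag{11}$$

Let $u\in\mathcal T_{\rm base}$ with $u>t_0$. The played arm has the largest index among the base arms. Lemma 2, (E5) and (E6) therefore give
$$\langle g_u,M_{u-1}\rangle\ge2\Lambda\|M_{u-1}\|-o(\sqrt{pu})\ge\sqrt{pu}.$$
A crowded period without a novel arm lies in $\mathcal T_{\rm base}\cup\mathcal T_{\rm rest}$. By (E1) and (7), at least $qt/13$ periods of $\mathcal T_{\rm base}$ lie in $(t/2,t]$.

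The periods $u\le t_0$ contribute $O(Lt_0\sqrt{pt_0})$ in absolute value. This is $o(qt\sqrt{pt})$, because $t_0\le q^2t$. So the first sum in (11) is $\gtrsim qt\sqrt{pt}$.

By (E3) and (7), $\|H_u\|\lesssim qt\sqrt L$ for all $u\le t$. Then (E4) gives
$$|\langle H_u,g_u\rangle|\le p+|\langle H_{u-1},g_u\rangle|\lesssim qtL.$$
By (E5), the second sum in (11) is $O(qt^{3/2}L^{3/2})=o(qt\sqrt{pt})$. Consequently,
$$\langle H_t,v\rangle\ge\frac{\langle H_t,M_t\rangle}t-\|H_t\|\,\|v-M_t/t\|\gtrsim qt\gamma_t . \tag{12}$$

By (2) and (9),
$$D\psi_2=\langle e,\zeta\rangle-\sum_{u\le t}\omega_u\langle g_u,v\rangle .$$
We bound the sum on each of the five sets.

- On $\mathcal T_{\rm base}$ it equals $\mu\langle H_t,v\rangle\gtrsim q\eta t\gamma_t$, by (12).
- On $\mathcal T_{\rm lead}$ it is $O(q^2\eta t\gamma_t)$, by (8).
- On $\mathcal T_{\rm std}$ it is $O(q^2\sqrt L\,\eta t\gamma_t)$, by (7) and (E3).
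- On $\mathcal T_{\rm rest}$ it is $O(\eta^2\sqrt L\,t\gamma_t)$, by (7) and (E3).
- On $\mathcal T_{\rm nov}$ it is $O(D\gamma_t\sqrt{\log s})$, by the last part of (E3).

The second, third and fourth bounds are all $o(q\eta t\gamma_t)$. Finally,
$$|\langle e,\zeta\rangle|\le\sqrt D\,\|\zeta\|_{\Phi^{-1}}\lesssim\sqrt{DL}\le D\gamma_t+Lt\gamma_t/p,$$
and $L/p\lesssim L^{-3}\eta=o(q\eta)$. Dividing by $D$ proves the lemma. ∎

### D.5 Proof of Lemma 4

Let $\mathbf X$ be the design matrix of $E_\tau$, with $n$ rows. Let $\theta^*+z$ be the best subset minimizer. The vector $\theta^*$ is feasible, so
$$\|\mathbf Xz\|^2+\|z\|^2\le2\langle\mathbf X^\top\varepsilon-\theta^*,z\rangle .$$
The vector $z$ has at most $2sL$ nonzero entries. Apply Lemma 7 to every support of this size and take a union bound. This gives $\|\mathbf Xz\|^2+\|z\|^2\lesssim sL^2$ w.h.p.

Put $S=S_{\tau-1}$ and fix a vector $y$. Condition on the past and on the coordinates in $S$ of the played arm. Then $\langle X_{u,i_u},y\rangle$ is a constant plus a centered variable. That variable has variance at least $\rho\|[y]_{S^c}\|^2$ and fourth moment $O(\|[y]_{S^c}\|^4)$.

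By the Paley–Zygmund inequality, $|\langle X_{u,i_u},y\rangle|\gtrsim\|[y]_{S^c}\|$ with conditional probability at least a constant. Hence $\|\mathbf Xy\|\gtrsim\sqrt n\,\|[y]_{S^c}\|$ with probability at least $1-e^{-cn}$.

The $2sL$-sparse vectors of norm $O(L\sqrt s)$ have a $(dT)^{-2}$-net of logarithmic size $O(sL^2)$. Also $\|\mathbf X\|\lesssim\sqrt{ndL}$ w.h.p. For $n\ge CsL^2$, a union bound over the net gives
$$\sqrt n\,\|[z]_{S^c}\|\lesssim\|\mathbf Xz\|+1\lesssim L\sqrt s.$$
Since $S_\tau\supseteq S$, we have $\|[\theta^*]_{S_\tau^c}\|=\|[z]_{S_\tau^c}\|\le\|[z]_{S^c}\|$. ∎

### D.6 Proof of Lemma 5

We may assume $p\ge m$. Fix $P\in\mathbb R^{p\times m}$ with orthonormal columns. By Lemma 8, a period offers some arm with $\|P^\top x\|<\sqrt{\rho m}/2$ with probability at most $2ke^{-cm}\le e^{-10}$. The probability that this happens in at least half of the first $t$ periods is at most $2^te^{-5t}\le e^{-4t}$.

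Such matrices $P$ have a $1/(pL)$-net in Frobenius norm of logarithmic size $O(pL^2)$. W.h.p., all arms satisfy $\|x\|\lesssim\sqrt{pL}$. Take a union bound over the net and over $t\ge t_*$. Then, for every $P$, at least half of the first $t$ periods offer only arms with $\|P^\top x\|\ge\sqrt{\rho m}/4$.

Whichever arms are played, $\operatorname{tr}(P^\top V_tP)\ge\rho mt/32$ for every $P$. So the $m$-th smallest eigenvalue of $V_t$ is at least $\rho t/32$. ∎

## E Other Auxiliary Lemmas

**Lemma 7** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $z_u$ be $\mathcal F_{u-1}$-measurable vectors. Let $\varepsilon_u$ be $\mathcal F_u$-measurable and conditionally centered and $\nu$-sub-Gaussian. Fix $A_0\succ0$ and put $A_t=A_0+\sum_{u\le t}z_uz_u^\top$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{u\le t}\varepsilon_uz_u\Big\|^2_{A_t^{-1}}\le\nu^2\log\frac{\det A_t}{\delta^2\det A_0}.$$

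**Lemma 8** (Rudelson and Vershynin, 2013, Theorems 1.1 and 2.1, after rescaling the coordinates). *Let $x$ have independent, centered, $\sigma$-sub-Gaussian coordinates of variance at least $\rho$. There is $c=c(\sigma,\rho)>0$ such that, for every fixed matrix $A$ of suitable size and every $y>0$,*
$$\mathbb P\big(|x^\top Ax-\mathbb Ex^\top Ax|>y\big)\le2\exp\Big(-c\min\Big\{\frac{y^2}{\|A\|_F^2},\frac y{\|A\|}\Big\}\Big),$$
$$\mathbb P\Big(\big|\|Ax\|-(\mathbb E\|Ax\|^2)^{1/2}\big|>y\Big)\le2\exp\big(-cy^2/\|A\|^2\big).$$
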